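# A Sharp Uniform Length Bound for Proximal Alternating Linearized Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte, Sabach and Teboulle proved that bounded sequences generated by their algorithm PALM have finite length when the objective is a Kurdyka-Łojasiewicz (KL) function and the full gradient of the coupling term is Lipschitz on bounded sets. We strengthen this theorem for data definable in any o-minimal structure. The joint Lipschitz assumption is removed, and the length is bounded by a formula containing no desingularizing function. For semi-algebraic data, its constant depends only on the dimension and on the number and degrees of the defining polynomials. When a joint Lipschitz constant exists, the ratio of length to diameter is $O(\sqrt\kappa)$, where $\kappa$ is the condition number of the method. This order is optimal. For three or more blocks in cyclic order the optimal order is $\kappa$, while random order restores the square root. We also show that definability cannot be replaced by the KL property.

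**Key words:** Alternating minimization, block coordinate descent, finite length, o-minimal structures, Yomdin-Gromov parametrization, sparse nonnegative matrix factorization.

**Mathematics Subject Classification (2020):** 90C26, 90C30, 65K05, 14P10, 03C64.

## 1 Introduction

Many models in signal processing and data analysis have two groups of unknowns, each with its own constraints or penalties, linked by a smooth term. They lead to the nonconvex and nonsmooth problem

$$(M)\qquad \text{minimize}\ \ \Psi(x,y):=f(x)+g(y)+H(x,y).$$

A standard method for it is the algorithm PALM of Bolte, Sabach and Teboulle [7], which alternates proximal gradient steps in $x$ and in $y$. Building on [2, 3], they proved that a bounded PALM sequence $z^k=(x^k,y^k)$ has finite length and converges to a critical point if $\Psi$ is a KL function [7, Theorem 3.1]. (We use the numbering of their preprint.)

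The algorithm uses only the Lipschitz moduli of the two partial gradients in their own variables. Their theorem, however, also assumes

$$(J)\qquad \nabla H \text{ is Lipschitz continuous in } (x,y) \text{ on bounded sets.}$$

This is Assumption B(iv) of [7], and later extensions such as [8, 17, 20] retain a condition of this kind. The resulting length estimate is linear in the joint Lipschitz constant $M$ and involves a desingularizing function of the particular instance. Wang and Wang [19] sharpened it by identifying the smallest such function, but both features remain.

Uniform estimates are known for other dynamics. D'Acunto and Kurdyka [9] bounded the length of gradient curves uniformly over definable families. Josz [13] and Josz, Lai and Li [14] obtained bounds for gradient and momentum methods that are uniform in the starting point, for a fixed objective with locally Lipschitz gradient. Gupta, Balakrishnan and Ramdas [12] bounded the length of gradient descent under convexity or a Polyak-Łojasiewicz inequality.

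Our contributions are as follows. First, for definable data and without (J), we prove that

$$\sum_k\|z^{k+1}-z^k\|\le C\sqrt{\frac{R\,(G+\Lambda R)}{\rho}}. \tag{1.1}$$

Here $R$ and $G$ are the diameters of $\{z^k\}$ and $\{\nabla H(z^k)\}$. The number $\Lambda$ bounds the proximal parameters, and $\rho$ is the margin by which they exceed the partial moduli. A single constant $C$ serves a whole definable family of problems. In particular, every bounded sequence converges to a critical point.

Second, we determine the exact role of conditioning. Under (J), put $\kappa=(M+\Lambda)/\rho$. Then (1.1) gives the bound $CR\sqrt\kappa$, and this order is attained. For $p\ge3$ blocks in cyclic order we prove the bound $CR\kappa$, and this order is attained too. For random order, a bound of the form (1.1) holds in expectation for every $p$.

Third, we construct a KL function which satisfies all the assumptions of [7] except (J), and for which a bounded PALM sequence does not converge. Our theorem therefore cannot be extended to all KL functions. The definable class does contain the semi-algebraic, globally subanalytic and log-exp problems which motivate [7].

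**Outline of the paper.** Section 2 fixes the setting and recalls the tools from tame geometry. Section 3 proves the length bounds, and Section 4 applies them to matrix factorization. The Appendix contains the three examples which establish sharpness.

## 2 The Setting and Some Preliminaries

### 2.1 Standing Assumptions

**Assumption A.** The functions $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ are proper, lower semicontinuous and bounded below, and $H$ is $C^1$.

We write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials, and $\iota_X$ for the indicator function of a set $X$. The KL property at $\bar z$ means that

$$\varphi'(\Psi(z)-\Psi(\bar z))\operatorname{dist}(0,\partial\Psi(z))\ge1$$

for all $z$ near $\bar z$ with $\Psi(z)-\Psi(\bar z)$ positive and small. Here $\varphi$ is continuous and concave on some $[0,\eta)$, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,\eta)$.

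### 2.2 Definable Families

Fix an o-minimal structure on the real field [10]. A *definable family of problems* is a collection of data $(f_\omega,g_\omega,H_\omega)$ whose graphs are the fibers of three definable sets, with $f_\omega,g_\omega$ proper and lower semicontinuous and $H_\omega$ of class $C^1$. Families with $p$ blocks are defined likewise.

A single definable problem is such a family. So is the collection of all problems on $\mathbb R^n\times\mathbb R^m$ whose graphs are described by at most $D$ polynomials of degree at most $D$.

**Proposition 2.1.** *The following assertions hold.*

(i) (Definable choice [10, Chapter 6].) *Every definable family of nonempty sets has a definable selection.*

(ii) (Monotonicity [10, Chapter 3].) *For a definable family of functions $\delta:J\subset\mathbb R\to\mathbb R$ there is $N_1$ with the following property. For each member, one can remove at most $N_1$ points from $\mathbb R$ so that each remaining interval either misses $J$, or lies in $J$ with $\delta$ monotone on it.*

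(iii) (Parametrization [16, Section 5]; see also [5].) *For a definable family of subsets of $[-1,1]^d$ of dimension at most one there is $N_0$ with the following property. Each member is the union of the images of at most $N_0$ maps $(0,1)\to\mathbb R^d$ of class $C^2$ whose first and second derivatives have norm at most $1$.*

Item (iii) is the o-minimal Yomdin-Gromov theorem of Pila and Wilkie. Its usual statement is for the unit cube and the maximum norm; the form above follows by rescaling and subdividing the parameter interval.

## 3 PALM and the Analysis of Its Length

### 3.1 The Algorithm

Starting from any $z^0$, PALM computes

$$x^{k+1}\in\operatorname{argmin}_u\Big\{f(u)+\langle\nabla_xH(z^k),u-x^k\rangle+\frac{c_k}2\|u-x^k\|^2\Big\}, \tag{3.1}$$

$$y^{k+1}\in\operatorname{argmin}_v\Big\{g(v)+\langle\nabla_yH(w^k),v-y^k\rangle+\frac{d_k}2\|v-y^k\|^2\Big\}, \tag{3.2}$$

where $w^k:=(x^{k+1},y^k)$. For $k\ge1$ we put $\Delta_k:=\Psi(z^k)-\Psi(z^{k+1})$.

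**Assumption B.** The maps $\nabla_xH(\cdot,y^k)$ and $\nabla_yH(x^{k+1},\cdot)$ are Lipschitz with moduli $L_1(y^k)$ and $L_2(x^{k+1})$. There are constants $0<\rho\le\Lambda$ such that, for all $k$,

$$L_1(y^k)+\rho\le c_k\le\Lambda,\qquad L_2(x^{k+1})+\rho\le d_k\le\Lambda .$$

**Remark 3.1.** (i) Assumptions B(ii) and B(iii) of [7] imply ours, with $\rho$ and $\Lambda$ equal to the constants $\rho_1$ and $\rho_2$ of that paper.

(ii) Condition (J) does not follow, even for definable data. It fails for the classical function $xy\log(x^2+y^2)$, whose pure second derivatives are bounded. It also fails for the semi-algebraic $C^1$ function $x_2y_2\|(x,y)\|^{-1/2}$ on $\mathbb R^2\times\mathbb R^2$. In that case $L_1(y)=O(|y_2|\,\|y\|^{-3/2})$, and symmetrically for $L_2$. The moduli thus stay bounded when both blocks are constrained to $\{u:|u_2|\le u_1^2\le1\}$.

### 3.2 An Informal Description of the Proof

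In [7], condition (J) provides a small subgradient at $z^{k+1}$. We work at $w^k$ instead. There $x$ has just been updated and $y$ is about to be, so neither block can gain much more than $\Delta_k$ by moving alone. This feature of two blocks also underlies the subsequential results of Grippo and Sciandrone [11] and the convex rates of Beck [4].

We then choose, on each level set of $\Psi$, a point where the gain available to a single block is nearly smallest. This adapts the talweg construction of [15, 9, 6]. A $C^2$ parametrization of the chosen curve, together with the values of $f$ and $g$ along it, reduces the estimate to calculus in one variable. Controlling nearly critical values by tame geometry is in the spirit of Yomdin's quantitative Sard theory [21].

### 3.3 Basic Properties of One Step

**Lemma 3.1.** *Let $\sigma=\theta+h$, where $\theta$ is proper and $\nabla h$ is $L$-Lipschitz, and let $L+\rho\le c\le\Lambda$. Given $x\in\operatorname{dom}\theta$, let $x^+$ minimize $\theta(u)+\langle\nabla h(x),u-x\rangle+\frac c2\|u-x\|^2$, and put $\varepsilon=\sigma(x)-\sigma(x^+)$. Then $\varepsilon\ge\frac\rho2\|x^+-x\|^2$, and for both $\xi=x$ and $\xi=x^+$,*

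$$\sigma(u)\ge\sigma(\xi)-\varepsilon-2\Lambda\|u-\xi\|^2\qquad\text{for all }u. \tag{3.3}$$

*Proof.* Let $e(u)=h(x)+\langle\nabla h(x),u-x\rangle+\frac c2\|u-x\|^2-h(u)$. The descent lemma gives

$$\tfrac\rho2\|u-x\|^2\le e(u)\le\Lambda\|u-x\|^2 .$$

Since $x^+$ minimizes $\sigma+e$, we have

$$\sigma(u)\ge\sigma(x^+)+e(x^+)-e(u). \tag{3.4}$$

Taking $u=x$ gives $e(x^+)\le\varepsilon$, which proves the first claim. The bounds on $e$ and (3.4) give (3.3) for $\xi=x$.

The function $e$ is nonnegative with $2\Lambda$-Lipschitz gradient, so $\|\nabla e\|^2\le4\Lambda e$. Hence

$$e(u)-e(x^+)\le2\sqrt{\Lambda\varepsilon}\,\|u-x^+\|+\Lambda\|u-x^+\|^2\le\varepsilon+2\Lambda\|u-x^+\|^2 .$$

Together with (3.4), this gives (3.3) for $\xi=x^+$. □

In particular, we recover the sufficient decrease property of [7]: for $k\ge1$,

$$\Psi(z^{k+1})\le\Psi(w^k)\le\Psi(z^k),\qquad \Delta_k\ge\tfrac\rho2\|z^{k+1}-z^k\|^2. \tag{3.5}$$

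### 3.4 A Uniform Inequality for the Block Gap

In this subsection there are $p\ge1$ blocks, $z=(x_1,\dots,x_p)$, and $\Psi(z)=\sum_if_i(x_i)+H(z)$. Let $z[i,u]$ denote $z$ with its $i$th block replaced by $u$.

**Definition 3.1.** Let $R,E>0$. A point $z$ is *$(R,E)$-admissible* if, for every $i$,

$$\|x_i\|\le R,\qquad |f_i(x_i)|\le E,\qquad |H(z)|\le E,\qquad \|\nabla_iH(z)\|\le E/R,$$

and $u\mapsto\nabla_iH(z[i,u])$ is $E/R^2$-Lipschitz on $\{\|u\|\le R\}$. Its *block gap* is

$$\Gamma(z):=\max_i\sup_{\|u\|\le R}\Big\{\Psi(z)-\Psi(z[i,u])-\frac E{R^2}\|u-x_i\|^2\Big\}\in[0,\infty).$$

Let $J$ be the set of values of $\Psi$ at admissible points. For $r\in J$, put

$$\delta(r):=\inf\{\Gamma(z):\ z\text{ admissible},\ \Psi(z)=r\}.$$

The next lemma takes the place of the KL inequality.

**Lemma 3.2 (Integral inequality).** *For each definable family of problems there is $C$ such that, for all its members and all $R,E>0$,*

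$$\int_J\frac{dr}{\sqrt{\delta(r)}}\le C\sqrt E .$$

*Proof.* The rescaled data $f_i(R\,\cdot)/E$ and $H(R\,\cdot)/E$ form a definable family with $R,E$ as additional parameters. We may therefore assume $R=E=1$.

Let $\eta>0$. By definable choice, select for each $r\in J$ an admissible point $z(r)$ with $\Psi(z(r))=r$ and $\Gamma(z(r))\le\delta(r)+\eta$. The selection can be made jointly definable in $r$, $\eta$ and the parameters of the problem. The sets

$$\big\{\big(z(r),f_1(x_1(r)),\dots,f_p(x_p(r))\big):\ r\in J\big\}$$

then satisfy the hypotheses of Proposition 2.1(iii). Each is the union of at most $N_0$ arcs, with $N_0$ independent of $\eta$ and of the problem.

Let $t\mapsto(\zeta(t),F_1(t),\dots,F_p(t))$ be one of these arcs. Then $F_i=f_i\circ\zeta_i$, the function $r(t):=\Psi(\zeta(t))$ is $C^1$, and $\zeta(t)=z(r(t))$. Moreover,

$$r'=\sum_ia_i,\qquad a_i:=F_i'+\langle\nabla_iH(\zeta),\zeta_i'\rangle,\qquad |a_i|\le2 .$$

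Fix $t$ and $i$, and move only block $i$ along the arc by setting $P(s):=\Psi(\zeta(t)[i,\zeta_i(s)])$. Then $P'(t)=a_i(t)$, and

$$\begin{aligned}P'(s)-P'(t)={}&F_i'(s)-F_i'(t)+\langle\nabla_iH(\zeta(t)),\zeta_i'(s)-\zeta_i'(t)\rangle\\&+\big\langle\nabla_iH(\zeta(t)[i,\zeta_i(s)])-\nabla_iH(\zeta(t)),\ \zeta_i'(s)\big\rangle .\end{aligned}$$

Admissibility of $\zeta(t)$ and the bounds on the arc give $|P'(s)-P'(t)|\le3|s-t|$. Consequently,

$$\Gamma(\zeta(t))\ge P(t)-P(s)-(s-t)^2\ge-a_i(t)(s-t)-\tfrac52(s-t)^2 .$$

Put $\tau=\min\{t,1-t\}\le\frac12$ and take $s=t-\tau a_i(t)/4$, which lies in $(0,1)$. This yields $\Gamma(\zeta(t))\ge\tau a_i(t)^2/9$ for each $i$, and so

$$|r'(t)|\le3p\,\sqrt{(\delta(r(t))+\eta)/\tau}.$$

By the one-dimensional area formula,

$$\int_{r((0,1))}\frac{dr}{\sqrt{\delta(r)+\eta}}\le\int_0^1\frac{|r'(t)|\,dt}{\sqrt{\delta(r(t))+\eta}}\le3p\int_0^1\frac{dt}{\sqrt{\min\{t,1-t\}}}\le9p .$$

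The sets $r((0,1))$ cover $J$, so $\int_J(\delta+\eta)^{-1/2}\le9pN_0$. Monotone convergence as $\eta\downarrow0$ completes the proof. □

We now pass from the integral to a sum. The last step uses the telescoping device of [2, 7].

**Lemma 3.3 (Summation).** *For each definable family of problems there is $C$ with the following property. Let $R,E>0$ and $\lambda\ge1$. Let $I_1,\dots,I_K\subset[-(p+1)E,(p+1)E]$ be closed intervals with disjoint interiors. Suppose that for each $k$ there is an $(R,E)$-admissible point $w$ with $\Psi(w)\in I_k$ and $\Gamma(w)\le\lambda|I_k|$. Then*

$$\sum_k\sqrt{|I_k|}\le C\sqrt{\lambda E}.$$

*Proof.* Discard the intervals of length zero. Enlarging an interval preserves the hypothesis, so we may assume that the union of the $I_k$ is an interval. Each term of the sum is at most $\beta:=\sqrt{2(p+1)E}$.

Apply Proposition 2.1(ii) to $\delta$. At most $2N_1$ of the $I_k$ contain a removed point. Every other $I_k$ meets $J$, and hence lies in one of at most $N_1+1$ disjoint open intervals $U\subset J$ on which $\delta$ is monotone.

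The intervals contained in a given $U$ are consecutive. Relabel them $I_1,\dots,I_q$ in the direction in which $\delta$ is nonincreasing. Since $\delta\le\lambda|I_{j-1}|$ at some point of $I_{j-1}$, the same bound holds throughout $I_j$. Thus, for $j\ge2$,

$$\sqrt\lambda\int_{I_j}\delta^{-1/2}\ge\frac{|I_j|}{\sqrt{|I_{j-1}|}}\ge2\sqrt{|I_j|}-\sqrt{|I_{j-1}|}.$$

Summation gives $\sum_{j=1}^q\sqrt{|I_j|}\le2\beta+\sqrt\lambda\int_U\delta^{-1/2}$. It remains to add over $U$ and use Lemma 3.2. □

### 3.5 The Length Bound and Convergence to Critical Points

Given $\bar z\in\operatorname{dom}\Psi$, *centering at $\bar z$* means replacing the data by

$$f_i(\bar x_i+\cdot)-f_i(\bar x_i)+\langle\nabla_iH(\bar z),\cdot\rangle,\qquad H(\bar z+\cdot)-H(\bar z)-\langle\nabla H(\bar z),\cdot\rangle .$$

This translates the iterates by $-\bar z$. It leaves the decrements $\Delta_k$, the Lipschitz moduli and the differences of gradients unchanged. Afterwards $f_i(0)=H(0)=0$ and $\nabla H(0)=0$. All centerings of the members of a definable family again form a definable family, and we apply Lemma 3.3 to this larger family.

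**Theorem 3.1 (A uniform length bound).** *For each definable family of problems there is a constant $C$ such that the following holds for every member and every PALM sequence satisfying Assumptions A and B.*

(i) *Let $K\ge1$, and let $R$ and $G$ be the diameters of $\{z^k\}_{k=0}^K$ and $\{\nabla H(z^k)\}_{k=0}^K$. Then*

$$\sum_{k=1}^{K-1}\sqrt{\Delta_k}\le C\sqrt{R(G+\Lambda R)},\qquad \sum_{k=0}^{K-1}\|z^{k+1}-z^k\|\le C\sqrt{\frac{R(G+\Lambda R)}\rho}. \tag{3.6}$$

(ii) *If the sequence is bounded, then it has finite length and converges to a point $z^*$ with $0\in\widehat\partial\Psi(z^*)\subset\partial\Psi(z^*)$.*

*For semi-algebraic data described by at most $D$ polynomials of degree at most $D$, the constant $C$ depends only on $n$, $m$ and $D$.*

*Proof.* (i) The first step has length at most $R\le\sqrt{R(G+\Lambda R)/\rho}$. By (3.5), it therefore suffices to prove the first inequality, and we may assume $R>0$ and $K\ge2$.

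Center at $z^1$ and put $E:=2R(G+\Lambda R)$. Then $\|z^k\|\le R$ and $\|\nabla H(z^k)\|\le G$ for $0\le k\le K$. We check that the points $w^k$ are admissible.

*Gradients.* Compare $\nabla_xH(w^k)$ with $\nabla_xH(z^k)$, and $\nabla_yH(w^k)$ with $\nabla_yH(z^{k+1})$. Assumption B gives

$$\|\nabla_xH(w^k)\|,\ \|\nabla_yH(w^k)\|\le G+\Lambda R=\frac E{2R},\qquad 0\le k<K. \tag{3.7}$$

*Values of $f$ and $g$.* Let $1\le j,k\le K$. Test the subproblems defining $x^k$ and $y^k$ at $x^j$ and $y^j$. Using (3.7), we get

$$f(x^k)-f(x^j),\ \ g(y^k)-g(y^j)\ \le\ (G+\Lambda R)R+\tfrac12\Lambda R^2\le E .$$

Since $f(x^1)=g(y^1)=0$, it follows that $|f(x^k)|\le E$ and $|g(y^k)|\le E$.

*Values of $H$.* Let $1\le k\le K$. Since $L_1(y^1)\le\Lambda$, we have $|H(x^k,0)|\le\frac12\Lambda R^2$. Since $L_2(x^k)\le\Lambda$, for $v\in\{y^{k-1},y^k\}$ we also have

$$|H(x^k,v)-H(x^k,0)|\le\|\nabla_yH(x^k,v)\|R+\tfrac12\Lambda R^2\le\tfrac12E+\tfrac12\Lambda R^2 .$$

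Hence $|H(z^k)|\le E$ and $|H(w^{k-1})|\le E$.

As $2\Lambda\le E/R^2$, the points $w^1,\dots,w^{K-1}$ are $(R,E)$-admissible. The intervals $I_k:=[\Psi(z^{k+1}),\Psi(z^k)]$, $1\le k<K$, lie in $[-3E,3E]$, and $\Psi(w^k)\in I_k$.

Now apply (3.3) to step (3.1) at its output $x^{k+1}$, and to step (3.2) at its input $y^k$. For all $u$ and $v$,

$$\Psi(u,y^k)\ge\Psi(w^k)-\Delta_k-2\Lambda\|u-x^{k+1}\|^2,$$

$$\Psi(x^{k+1},v)\ge\Psi(w^k)-\Delta_k-2\Lambda\|v-y^k\|^2 .$$

Thus $\Gamma(w^k)\le\Delta_k=|I_k|$. Lemma 3.3 with $\lambda=1$ proves (i).

(ii) The sequence is bounded and $\nabla H$ is continuous, so $R$ and $G$ stay bounded as $K\to\infty$. The length is therefore finite, and $z^k$ converges to some $z^*$. By (3.1), for every $u$,

$$f(x^{k+1})\le f(u)+\langle\nabla_xH(z^k),u-x^{k+1}\rangle+\tfrac\Lambda2\|u-x^k\|^2 .$$

Lower semicontinuity gives

$$f(x^*)\le f(u)+\langle\nabla_xH(z^*),u-x^*\rangle+\tfrac\Lambda2\|u-x^*\|^2 .$$

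Hence $-\nabla_xH(z^*)\in\widehat\partial f(x^*)$. The same argument applies to $g$, and so $0\in\widehat\partial\Psi(z^*)$. □

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that the sequence has diameter $R<\infty$ and that $\nabla H$ is $M$-Lipschitz on it. Put $\kappa=(M+\Lambda)/\rho$. Then*

$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le CR\sqrt\kappa,\qquad \min_{1\le k\le K}\operatorname{dist}(0,\partial\Psi(z^k))\le\frac{C(M+2\Lambda)R\sqrt\kappa}K .$$

*Proof.* The first bound follows from $G\le MR$. By the optimality conditions of (3.1) and (3.2), the set $\partial\Psi(z^{k+1})$ contains

$$\big(c_k(x^k-x^{k+1})+\nabla_xH(z^{k+1})-\nabla_xH(z^k),\ \ d_k(y^k-y^{k+1})+\nabla_yH(z^{k+1})-\nabla_yH(w^k)\big).$$

This vector has norm at most $(M+2\Lambda)\|z^{k+1}-z^k\|$. Averaging over $0\le k<K$ gives the second bound. □

**Remark 3.2.** These estimates hold from the first iteration, and they apply to every tail of the sequence. They involve neither a KL exponent nor the size of a neighborhood in which a KL inequality holds. We do not estimate $C$, which may grow rapidly with the dimension.

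### 3.6 The Case of $p$ Blocks

Let $\Psi=\sum_{i=1}^pf_i+H$ satisfy the $p$-block form of Assumption A. An update of block $i$ is a step as in Lemma 3.1, with the other blocks frozen. We assume that every update under consideration satisfies $L+\rho\le c\le\Lambda$.

In the *cyclic order*, $z^{k+1}$ results from $z^k$ by updating blocks $1,\dots,p$ in turn.

In the *random order*, $z^1$ results from one cyclic sweep. For $k\ge1$ only block $i_k$ is updated, where the $i_k$ are independent and uniform on $\{1,\dots,p\}$. The $p$ candidate updates at $z^k$ are determined by $i_1,\dots,i_{k-1}$.

**Theorem 3.2.** *For each definable family of $p$-block problems there is $C$ with the following properties.*

(i) *In the cyclic order, suppose that the sequence has diameter $R<\infty$ and that $\nabla H$ is $M$-Lipschitz on the closed ball of radius $2R$ about $z^1$. Then*

$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le CR\,\frac{M+\Lambda}\rho .$$

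(ii) *In the random order, let $B$ be a closed ball about $z^1$ of radius $R>\|z^1-z^0\|$. Let $G=\operatorname{diam}\nabla H(B)$, and let $T\le\infty$ be the first index with $z^T\notin B$. Then*

$$\mathbb E\sum_{1\le k<T-1}\|z^{k+1}-z^k\|\le C\sqrt{\frac{R(G+\Lambda R)}\rho}.$$

*Almost surely, if the sequence is bounded, it has finite length and converges to a critical point. Condition (J) is not needed.*

*Proof.* In both cases, center at $z^1$.

(i) Assume $R>0$, and put $S=\sqrt pM+\Lambda$ and $\ell_k=\|z^{k+1}-z^k\|$. The intermediate points of sweep $k$ have norm at most $\sqrt2R$ and lie within $\ell_k$ of $z^{k+1}$. So the partial gradient $q_i$ used for block $i$ satisfies $\|q_i-\nabla_iH(z^{k+1})\|\le M\ell_k$. If $c_i$ is the corresponding parameter, minimality gives

$$f_i(u_i)\ge f_i(x_i^{k+1})-\langle q_i+c_i(x_i^{k+1}-x_i^k),u_i-x_i^{k+1}\rangle-\tfrac\Lambda2\|u_i-x_i^{k+1}\|^2 .$$

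Add these inequalities and the quadratic lower bound for $H$ at $z^{k+1}$. For $\|u\|\le R$ we obtain

$$\begin{aligned}\Psi(u)&\ge\Psi(z^{k+1})-S\ell_k\|u-z^{k+1}\|-\tfrac S2\|u-z^{k+1}\|^2\\&\ge\Psi(z^{k+1})-\tfrac S2\ell_k^2-S\|u-z^{k+1}\|^2 .\end{aligned} \tag{3.8}$$

Taking iterates for $u$ and using $\Psi(z^1)=0$ gives $|\Psi(z^k)|\le\frac32SR^2$ for $k\ge1$. We also have $|H(z^k)|\le\frac12MR^2$ and $\|\nabla H(z^k)\|\le MR$.

Now regard $z$ as a single block with nonsmooth term $\sum_if_i$, and put $E=2SR^2$. The points $z^k$, $k\ge1$, are $(R,E)$-admissible. By (3.8) and Lemma 3.1,

$$\Gamma(z^{k+1})\le\tfrac S2\ell_k^2\le\tfrac S\rho\Delta_k,\qquad k\ge1 .$$

Lemma 3.3 with $\lambda=S/\rho$ bounds $\sum_{k\ge1}\sqrt{\Delta_k}$ by a constant times $SR/\sqrt\rho$. The claim follows because $\ell_0\le R$ and $\ell_k\le\sqrt{2\Delta_k/\rho}$.

(ii) Put $E=2R(G+\Lambda R)$. On $B$ we have $\|\nabla H\|\le G$ and $|H|\le GR$. For $1\le k<T$, each block $x_i^k$ is the output of an update made at a point of $B$. Test that update at $0$, and test the update which produced $x_i^1=0$ at $x_i^k$. This gives $|f_i(x_i^k)|\le GR+2\Lambda R^2\le E$, so $z^k$ is $(R,E)$-admissible.

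Let $\varepsilon_k$ be the largest decrease among the $p$ candidate updates at $z^k$. Inequality (3.3), applied at the input of each candidate, gives $\Gamma(z^k)\le\varepsilon_k$. Let $A_k$ be the event that $i_k$ is the first index attaining $\varepsilon_k$. On this event $\Delta_k=\varepsilon_k$.

Put $b_k=\min\{\varepsilon_k,2(p+1)E\}^{1/2}$. Apply Lemma 3.3 to the steps $k<T-1$ at which $A_k$ occurs, and bound the possible term $k=T-1$ directly. This gives

$$\sum_{1\le k<T}\mathbf 1_{A_k}b_k\le C\sqrt E .$$

The variable $\mathbf 1_{\{k<T\}}b_k$ is determined by the past, and $A_k$ has conditional probability $1/p$. Hence $\mathbb E\sum_{1\le k<T}b_k\le pC\sqrt E$. For $k<T-1$ we have $\|z^{k+1}-z^k\|\le\sqrt{2/\rho}\,b_k$, which proves the estimate.

Letting $R$ run through the large integers shows that bounded sequences almost surely have finite length. Almost surely every block is updated infinitely often, so the argument of Theorem 3.1(ii) shows that the limit is critical. □

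## 4 An Application to Sparse Matrix Factorization

Consider the problem treated in [7, Section 4.2]:

$$\min\Big\{\tfrac12\|A-XY\|_F^2:\ X\in\mathbb R_+^{m\times r},\ Y\in\mathbb R_+^{r\times n},\ \|X\|_0\le\alpha,\ \|Y\|_0\le\beta\Big\}.$$

For $\gamma>1$ and $\nu>0$, take the safeguarded parameters proposed there:

$$c_k=\gamma\max\{\nu,\|Y^k(Y^k)^T\|_F\},\qquad d_k=\gamma\max\{\nu,\|(X^{k+1})^TX^{k+1}\|_F\}.$$

**Theorem 4.1.** *There is $C=C(m,n,r)$ with the following property for all $A$, $\alpha$ and $\beta$. Start PALM at a feasible point with residual $e_0=\|A-X^0Y^0\|_F$. Suppose that $\|X^k\|_F,\|Y^k\|_F\le B$ for all $k$, where $B^2\ge\nu$. Then*

$$\sum_{k\ge1}\sqrt{\Delta_k}\le CB\sqrt{e_0+\gamma B^2},\qquad \sum_{k\ge0}\|z^{k+1}-z^k\|\le CB\sqrt{\frac{e_0+\gamma B^2}{(\gamma-1)\nu}} .$$

*Proof.* These problems form one semi-algebraic family. Assumption B holds with $\rho=(\gamma-1)\nu$ and $\Lambda=\gamma B^2$. The residual does not increase, so $\|\nabla H(z^k)\|\le\sqrt2Be_0$. Apply (3.6) with $R\le2\sqrt2B$ and $G\le2\sqrt2Be_0$. □

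## 5 Appendix: Sharpness of the Results

We identify $\mathbb C$ with $\mathbb R^2$. As before, $R$ is the diameter of the sequence and $\kappa=(M+\Lambda)/\rho$.

### 5.1 The Square Root Is Optimal

**Proposition 5.1.** *There is a semi-algebraic family of two-block problems with PALM sequences of length at least $R\sqrt\kappa/255$, for arbitrarily large $\kappa$.*

*Proof.* Let $a\ge2$ and $X=\{(s,e,se):s\in[0,1],\ e\in\mathbb C,\ |e|=1\}$. For $x=(s,e,q)$ and $y=(s',e',q')$ in $\mathbb R\times\mathbb C^2$, put

$$f(x)=a^2s^2+\tfrac s4+\iota_X(x),\qquad g=f,$$

$$H(x,y)=-2a^2ss'+a\operatorname{Im}(q\overline{e'}-e\overline{q'})+2-2\operatorname{Re}(e\overline{e'}).$$

The coupling is affine in each block, and $M=2a^2$. Take $c_k=d_k=\rho=\Lambda=1$ and $x^0=y^0=(1,1,1)$. Each step then minimizes $\Psi$ plus the proximal term exactly.

On $X\times X$, write $b=a(s-s')$ and $e\overline{e'}=e^{i\phi}$ with $|\phi|\le\pi$. Then

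$$\Psi=b^2+b\sin\phi+2(1-\cos\phi)+\tfrac14(s+s')\ \ge\ \tfrac12b^2+1-\cos\phi .$$

Since $\Psi(z^0)=\frac12$, all the points $z^k$ and $w^k$ satisfy $|b|\le1$ and $|\phi|\le\pi/3$.

Rotating $e$ at unit speed moves a point of $X$ at speed at most $\sqrt2$, and $\partial_\phi\Psi=(b+2\tan\phi)\cos\phi$. Optimality with respect to these rotations gives

$$|b+2\tan\phi|\le2\sqrt2\,\|x^{k+1}-x^k\|\ \text{ at }w^k,\qquad |b+2\tan\phi|\le2\sqrt2\,\|y^{k+1}-y^k\|\ \text{ at }z^{k+1}.$$

Between these two points, $b$ changes by $a(s'_k-s'_{k+1})$, and $\phi$ changes by at most $\frac\pi2\|y^{k+1}-y^k\|$. The function $2\tan$ is $8$-Lipschitz on $[-\pi/3,\pi/3]$. Therefore

$$a|s'_{k+1}-s'_k|\le(4+4\pi)\|z^{k+1}-z^k\|\le17\|z^{k+1}-z^k\| .$$

By Theorem 3.1, the sequence converges to a point where $0\in\widehat\partial\Psi$. There $\min\{s,s'\}=0$, since otherwise lowering $s$ and $s'$ equally would decrease $\Psi$ at a linear rate. As $|b|\le1$, the limit has $s'\le1/a$. The length is thus at least $(a-1)/17\ge a/34$. Finally, $R\le5$ and $\sqrt\kappa=\sqrt{2a^2+1}\le3a/2$. □

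### 5.2 Three Blocks in Cyclic Order

Powell [18] showed that exact cyclic minimization can fail with three blocks. The next example gives a quantitative difference between two and three blocks for PALM.

**Proposition 5.2.** *For every $p\ge3$ there is a semi-algebraic family of $p$-block problems with cyclic PALM sequences of length at least $R\kappa/36$, for arbitrarily large $\kappa$.*

*Proof.* Idle blocks can be added, so let $p=3$. Let each $f_j$ be the indicator of the closed unit disc in $\mathbb C$. For $a\ge2$ and $0<\varepsilon\le\frac12$, put

$$H=a\operatorname{Im}(\bar x_1x_2+\bar x_2x_3+\bar x_3x_1)+\tfrac\varepsilon2\|z\|^2 .$$

Take all proximal parameters equal to $1$. We may use $\rho=\frac12$, $\Lambda=1$ and $M=2a+1$, so that $\kappa\le6a$.

Write $z^k=(\xi_{3k},\xi_{3k+1},\xi_{3k+2})$. As long as the projections are inactive, the iteration reads

$$\xi_{j+3}=(1-\varepsilon)\xi_j-ia(\xi_{j+2}-\xi_{j+1}).$$

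For fixed $a$, the implicit function theorem gives a characteristic root $\mu=1-\varepsilon/(3+ia)+O(\varepsilon^2)$. For small $\varepsilon$ we have $|\mu|<1$, so $\xi_j=\mu^j$ defines a PALM sequence. Its length is

$$\|z^0\|\frac{|1-\mu^3|}{1-|\mu|^3}\ \longrightarrow\ \sqrt{\frac{9+a^2}3}>\frac a{\sqrt3}\qquad(\varepsilon\downarrow0).$$

Since $R\le2\sqrt3$, the claim follows for small $\varepsilon$. □

### 5.3 The KL Property Alone Is Not Sufficient

Descent trajectories which spiral toward a circle are classical for functions lacking the KL property; see [1]. Here two additional variables create the KL property without changing the spiral.

**Proposition 5.3.** *There is a two-block KL function satisfying Assumptions A and B(i)–(iii) of [7] for which a bounded PALM sequence has a circle of cluster points.*

*Proof.* **The data.** Write $x=(q,a)\in\mathbb R^3\times\mathbb R$ and $y=b\in\mathbb R$. Put $\varrho=\sqrt{a^2+b^2}$ and $\ell(t)=\log(1/t)$, and define

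$$H=-ab\,\ell(\varrho),\qquad F(t)=\tfrac14t^2\ell(|t|),\qquad \Theta=F(a)+F(b)+H,$$

all extended by continuity. The function $H$ is $C^1$. We have $\partial_aH=-b(\ell(\varrho)-a^2/\varrho^2)$ and $|\partial_a^2H|\le\frac32$, and symmetrically in $b$. We take $L_1=L_2=\frac32$ and $c_k=d_k=2$. Since $t\log(\varrho/t)\le\varrho$ for $0<t\le\varrho$,

$$\nabla\Theta=\ell(\varrho)\,\big(\tfrac a2-b,\ \tfrac b2-a\big)+O(\varrho). \tag{5.1}$$

Fix a small $\sigma\in(0,\frac1{10})$ and then a large integer $j_0$. For $j\ge j_0$, let

$$\theta_j=\log\log j,\qquad h_j=\theta_{j+1}-\theta_j\sim\frac1{j\log j},\qquad q_j=(\cos\theta_j,\sin\theta_j,j^{-1/3}),$$

$$r_j=2\sum_{i\ge j}h_i^2\sim\frac2{j\log^2j},\qquad \alpha_j=\frac1{j\log^{7/4}j},\qquad a_j=(-1)^j\alpha_j .$$

The cluster set of $\{q_j\}$ is a circle $Q$. Set $r(q_j)=r_j$, and $r=0$ on $Q$. On the compact set

$$\big(Q\times[-\sigma,\sigma]\big)\ \cup\ \bigcup_{j\ge j_0}\{q_j\}\times(-1)^j[\alpha_j,\sigma]$$

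define $f(q,a)=r(q)(1-a^2/\sigma^2)+F(a)$, and let $f=+\infty$ elsewhere. Let $g=F+\iota_{[-\sigma,\sigma]}$. Both functions are continuous on their compact domains, so the stated assumptions of [7] hold.

**The iterates.** Number them from $j_0$, starting at $x^{j_0}=(q_{j_0},a_{j_0})$ and $y^{j_0}=0$. We prove by induction that

$$x^k=(q_k,a_k),\qquad 0\le(-1)^ky^k\le5\alpha_k . \tag{5.2}$$

Assume (5.2). Up to a constant, step (3.1) minimizes $D(q)+P_q(a)$, where

$$D(q)=r(q)-r_k+\|q-q_k\|^2,\qquad P_q(a)=F(a)+\pi_ka+\big(1-r(q)/\sigma^2\big)a^2 .$$

Here $\pi_k=\partial_aH(a_k,y^k)-2a_k$ has sign $(-1)^{k+1}$ and size $O(\alpha_k\log k)$. For large $j_0$ we have $r\le\sigma^2$.

Since $t\ell(t)$ increases on $[0,\sigma]$, we have $F(a)\ge|\pi_ka|$ once $|a|$ exceeds a fixed multiple of $\alpha_k$. Moreover $\alpha_k^2\log k=o(h_k^2)$. Thus $P_q\ge-o(h_k^2)$ uniformly, and $P_q(a_{k+1})=o(h_k^2)$.

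Next, $D(q_{k+1})=-(1+o(1))h_k^2$. Every other $q$ satisfies $D(q)\ge-o(h_k^2)$ uniformly, as the following cases show.

- If $q=q_j$ with $j\le k$, then $r_j\ge r_k$, so $D(q)\ge0$.
- If $q\in Q$, or $q=q_j$ with $j>2k$, then $\|q-q_k\|^2\ge(1-2^{-1/3})^2k^{-2/3}\ge r_k$, so $D(q)\ge0$.
- If $q=q_j$ with $k+2\le j\le2k$, put $t=\theta_j-\theta_k$. Then $(2-o(1))h_k\le t=o(1)$. As $h_j$ decreases, $D(q)\ge(1-o(1))t^2-2h_kt\ge-o(h_k^2)$.

Every minimizer therefore has $q=q_{k+1}$. On that fiber $a$ has the sign of $\pi_k$, so $P_q$ increases with $|a|$. Hence $a=a_{k+1}$.

Step (3.2) minimizes $F(b)+\pi_k'b+b^2$ over $[-\sigma,\sigma]$, where $\pi_k'=-(1+o(1))a_{k+1}\log k$. Comparison with $b=0$ shows that a nonzero minimizer has the sign of $a_{k+1}$ and satisfies $|b|\ell(|b|)\le(4+o(1))\alpha_{k+1}\log k$. So $|b|\le5\alpha_{k+1}$, which completes the induction. The cluster set of the sequence is $Q\times\{0\}\times\{0\}$.

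**The KL property.** Call a point of $\operatorname{dom}\Psi$ a *corner* if $(a,b)=\pm(\sigma,\sigma)$. The corners form a closed set on which $\Psi$ is constant. We claim that at every other point with $\varrho>0$,

$$\operatorname{dist}(0,\partial\Psi)\ge\tfrac14\varrho\,\ell(\varrho). \tag{5.3}$$

We treat $a\ge0$, the other case being symmetric. If $b<a$, then $b$ can be increased within the domain, and $a-b/2\ge\varrho/3$. If $b\ge a$, then $a$ can be increased, $b-a/2\ge\varrho/3$, and $\partial_a\Psi\le\partial_a\Theta$. In both cases (5.1) shows, for small $\sigma$, that the derivative in this feasible direction is at most $-\varrho\ell(\varrho)/4$. This proves (5.3) for Fréchet subgradients, and the bound passes to their limits.

Let $\bar z$ have $\varrho>0$. Nearby points of higher value are not corners, so (5.3) gives the KL property at $\bar z$ with a linear $\varphi$.

Finally, let $\bar z$ have $\varrho=0$, so that $\Psi(\bar z)=0$. At a nearby point with $\Psi>0$ we have $\varrho>0$. With $s=\varrho\ell(\varrho)$, we get $\Psi\le r(q)+O(s^2)$. If $q=q_j$, then

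$$s\ge\alpha_j\ell(\alpha_j)\ge c\,r_j\,\ell(r_j)^{5/4}$$

for a constant $c>0$. Either $\Psi\le2r(q)$ or $\Psi=O(s^2)$, and in both cases $s\ge c'\,\Psi\,\ell(\Psi)^{5/4}$ for a constant $c'>0$. By (5.3), a large multiple of $\ell(t)^{-1/4}$, which is concave near $0$, is a desingularizing function at $\bar z$. □

## References

[1] Absil, P.-A., Mahony, R. and Andrews, B., Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* **16** (2005), 531–547.

[2] Attouch, H. and Bolte, J., On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming* **116** (2009), 5–16.

[3] Attouch, H., Bolte, J., Redont, P. and Soubeyran, A., Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality, *Mathematics of Operations Research* **35** (2010), 438–457.

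[4] Beck, A., On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, *SIAM Journal on Optimization* **25** (2015), 185–209.

[5] Bhardwaj, N. and van den Dries, L., On the Pila-Wilkie theorem, arXiv:2010.14046.

[6] Bolte, J., Daniilidis, A., Ley, O. and Mazet, L., Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society* **362** (2010), 3319–3363.

[7] Bolte, J., Sabach, S. and Teboulle, M., Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Mathematical Programming* **146** (2014), 459–494.

[8] Briceño-Arias, L., Gonçalves, P., Lauga, G., Pustelnik, N. and Riccietti, E., A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization, arXiv:2510.26477.

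[9] D'Acunto, D. and Kurdyka, K., Bounding the length of gradient trajectories, *Annales Polonici Mathematici* **127** (2021).

[10] van den Dries, L., Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[11] Grippo, L. and Sciandrone, M., On the convergence of the block nonlinear Gauss-Seidel method under convex constraints, *Operations Research Letters* **26** (2000), 127–136.

[12] Gupta, C., Balakrishnan, S. and Ramdas, A., Path length bounds for gradient descent and flow, *Journal of Machine Learning Research* **22**(68) (2021), 1–63.

[13] Josz, C., Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534.

[14] Josz, C., Lai, L. and Li, X., Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients, arXiv:2307.03331.

[15] Kurdyka, K., On gradients of functions definable in o-minimal structures, *Annales de l'Institut Fourier* **48** (1998), 769–783.

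[16] Pila, J. and Wilkie, A. J., The rational points of a definable set, *Duke Mathematical Journal* **133** (2006), 591–616.

[17] Pock, T. and Sabach, S., Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, *SIAM Journal on Imaging Sciences* **9** (2016), 1756–1787.

[18] Powell, M. J. D., On search directions for minimization algorithms, *Mathematical Programming* **4** (1973), 193–201.

[19] Wang, X. and Wang, Z., The exact modulus of the generalized concave Kurdyka-Łojasiewicz property, arXiv:2008.13257.

[20] Xu, Y. and Yin, W., A globally convergent algorithm for nonconvex optimization based on block coordinate update, *Journal of Scientific Computing* **72** (2017), 700–734.

[21] Yomdin, Y. and Comte, G., Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.
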